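# Operator Learning for Unitary Dynamics: A Square-Root Law, Matching Lower Bounds, and Time Generalization

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how many solver calls are needed to learn a unitary evolution operator uniformly over all initial waves. Suppose the solver is unitary and lies within $\varepsilon$, in operator norm, of one of $e^h$ known candidates. We construct an exactly unitary estimator with operator-norm error $O(\varepsilon)$ from $O(\sqrt h)$ forward calls. This bound is independent of the discretization and is optimal up to a constant. If either unitarity or the adaptive choice of queries is given up, the optimal number of calls becomes $\Theta(h)$. The result gives time generalization without any control of Sobolev norms. For $N$ particles in $d$ dimensions with unknown time-dependent $C^r$ external and pair potentials, $n$ calls reproduce the solver with error $O(N^2n^{-2r/(d+1)})$ per step. When adjoint queries are allowed, the $O(\sqrt h)$ bound holds for arbitrary matrices.

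## 1 Introduction

The main cost of building a surrogate for a PDE is often the cost of generating its training data. Two remedies are commonly proposed: choose the training inputs actively, and exploit the conservation laws of the equation. It is natural to ask how much data each of them can save.

Patel, Subedi, and Tewari [2025] combined the two for the Schrödinger equation. Their estimator queries $n$ Fourier modes and has truncation error of order $n^{-s/d}$ on the unit ball of $\mathcal H^s(\mathbb T^d)$. They leave open how to separate the contribution of active queries from that of unitary structure, whether other estimators converge faster, and how to treat many particles. They also observe that time generalization for rough potentials would need accuracy on all of $L^2$.

We study these questions for an arbitrary hypothesis class. Its size is measured by its metric entropy $h$, the logarithm of the number of operator-norm balls of radius $\varepsilon$ needed to cover it. Our results are the following.

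**(i) (Square-Root Law)** Every class of unitary operators can be learned to operator-norm error $O(\varepsilon)$ from $O(\sqrt h)$ forward queries. The estimator is exactly unitary, and the bound has no logarithmic or dimensional factor.

**(ii) (Matching Lower Bounds)** The worst-case query complexity is given below. Neither ingredient improves the order of growth by itself.

| | Non-adaptive queries | Adaptive queries |
|---|---|---|
| Non-expansive operators | $\Theta(h)$ | $\Theta(h)$ |
| Unitary operators | $\Theta(h)$ | $\Theta(\sqrt h)$ |

**(iii) (Other Operators and Losses)** The $O(\sqrt h)$ bound holds for all linear operators if the adjoint can be queried. For unitary operators it also holds in mean square, under any input distribution with known second moments.

**(iv) (Time Generalization)** The error after $q$ steps is $O(q\varepsilon)$ for every initial wave. For interacting particles, the convergence exponent does not depend on their number.

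### 1.1 Related Works on Operator Learning and Matrix-Vector Queries

The closest work is by Amsel et al. [2025], who discovered the square-root scaling. They approximate a matrix from a family of size $e^h$ in *Frobenius* norm, using $\widetilde O(\sqrt h)$ adaptive products with the matrix *and its transpose*, and they prove a nearly matching lower bound. Converting such a guarantee to the operator norm can lose a power of the dimension. We know of no earlier $o(h)$ bound in operator norm for general classes, even with adjoint queries.

Active data collection for linear operators was studied by Subedi and Tewari [2025]. Query bounds for particular equations include those of Boullé et al. [2023] and Wang and Townsend [2023]. Learning without the adjoint is treated by Boullé et al. [2024] and Gallmeier and Otto [2026]. Quantum tomography of unitaries [Haah et al., 2023] uses a different model, in which the output wave is accessible only through measurements.

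We borrow several ideas. Our first stage is a minimum-distance estimator in the style of Yatracos [1985]. Balancing a low-rank part against a remainder that concentrates well is the principle behind Hutch++ [Meyer et al., 2021]. Our second stage builds on randomized subspace iteration [Halko et al., 2011]. That method costs a logarithm of the dimension, and such a factor is unavoidable for finding leading eigenspaces without prior information [Simchowitz et al., 2018]. We remove it by using the hypothesis class to choose the starting subspace. We also show how to deflate exactly using forward queries only.

## 2 Preliminaries

Let $\mathcal X$ be a finite-dimensional complex Hilbert space. For an operator $A$, we write $\|A\|$ for the operator norm, $\|A\|_F$ for the Frobenius norm, and $\sigma_1(A)\ge\sigma_2(A)\ge\cdots$ for the singular values, padded with zeros. The orthogonal projection onto a subspace $W$ is $\Pi_W$. A *Gaussian vector in $W$* has independent standard complex Gaussian coordinates in an orthonormal basis of $W$. Gaussian columns are always drawn independently.

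### 2.1 Time-Dependent Schrödinger Equation

Let $\mathrm F$ be the time-$T$ evolution operator of
$$\mathrm i\,\partial_t\psi=-\tfrac12\Delta\psi+V(t,\cdot)\psi$$
on a torus. A pseudospectral solver acts on a space $\mathcal X\subset L^2$ of trigonometric polynomials, identified isometrically with their values on a grid. The split-step solver with step size $\eta$ is the time-ordered product
$$\mathrm P_V=\prod_{l=1}^{T/\eta} e^{\mathrm i\eta\Delta/4}\,e^{-\mathrm i\eta V(t_l,\cdot)}\,e^{\mathrm i\eta\Delta/4}.$$
Every factor is unitary, so telescoping gives
$$\|\mathrm P_V-\mathrm P_{V'}\|\le T\|V-V'\|_\infty \tag{1}$$
for every grid and step size.

### 2.2 Problem Formulation and Goal

The learner has black-box access to a linear solver $\mathrm P$ on $\mathcal X$. A query is a vector $\psi$, and its answer is $\mathrm P\psi$. Queries are *non-adaptive* if they are chosen before any answer is seen. This covers both i.i.d. samples and fixed lists of Fourier modes.

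**Assumption 1.** The learner knows a finite set $\mathcal B$ of operators with $\log|\mathcal B|\le h$, where $h\ge3$. For some $\varepsilon>0$, there is a $B_\star\in\mathcal B$ with $\|\mathrm P-B_\star\|\le\varepsilon$.

Typically $\mathcal B$ is a net of an infinite class, and $\varepsilon$ accounts for both the net and any misspecification. The learner need not know $\varepsilon$. The goal is an estimator with $\|\widehat{\mathrm F}-\mathrm P\|=O(\varepsilon)$ from a number of queries that does not depend on $\dim\mathcal X$. Refining the solver then requires no additional data.

## 3 Data Collection Strategy and Estimator

The first stage uses random queries to find a candidate that is accurate outside $O(\sqrt h)$ directions. The second stage corrects those directions at a constant amortized cost each.

### 3.1 First Stage: Fitting up to Low Rank

Fix integers $n$ and $k\le\dim\mathcal X$, and query the $n$ Gaussian columns of a matrix $G$. For each pair $B,B'\in\mathcal B$, take the span of $k$ leading left singular vectors of $B-B'$. Let $\mathcal E$ be the collection of these subspaces, and choose
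$$\widehat B\in\arg\min_{B\in\mathcal B}\mathcal L(B),\qquad \mathcal L(B):=\max_{E\in\mathcal E}\|\Pi_E(\mathrm PG-BG)\|_F .$$

**Proposition 2.** *Under Assumption 1, if $nk\ge24h$, then $\sigma_k(B_\star-\widehat B)\le4\varepsilon$ with probability at least $0.99$.*

The proof is in Appendix A. With $k=1$, it gives error $5\varepsilon$ from $O(h)$ non-adaptive queries. This proves the three $O(h)$ entries of the table.

From now on, $n=k$ is the least power of two that is at least $\max\{\sqrt{24h},k_0\}$, where $k_0$ is an absolute constant. If $k>\dim\mathcal X$, we simply query a basis. Let $W_B$ be the span of $k$ leading right singular vectors of $B-\widehat B$. On the event of Proposition 2,
$$\|(\mathrm P-\widehat B)(I-\Pi_{W_{B_\star}})\|\le5\varepsilon. \tag{2}$$

### 3.2 On the Role of Unitarity

Suppose $\mathrm P$ and all members of $\mathcal B$ are unitary. Draw $\tau$ uniformly from $[-1,1]$ and set
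$$a:=\tau+\mathrm i,\qquad R:=\frac{I-\widehat B^*\mathrm P}{2\mathrm i},\qquad K:=R(I-aR)^{-1}.$$
A product with $R$ costs one query. The operator $K$ is a Cayley transform of $\widehat B^*\mathrm P$. Its pole is randomized so that $K$ has few very large eigenvalues.

**Proposition 3.** *Almost surely, $K$ is well defined and Hermitian, and $R=K(I+aK)^{-1}$. For every Hermitian $K'$, the operator*
$$U(K'):=I-2\mathrm iK'(I+aK')^{-1}$$
*is unitary, and $\|\widehat B\,U(K')-\mathrm P\|\le4\|K'-K\|$.*

The proof is in Appendix B. It therefore suffices to estimate $K$.

### 3.3 Second Stage and the Estimator

We maintain a subspace $S$, initially $\{0\}$, on which both $R$ and $K$ are known. On $Z:=S^\perp$ define
$$K_Z:=\Pi_ZK|_Z,\qquad J_Z:=(I+aK_Z)^{-1},\qquad R_Z:=K_ZJ_Z .$$
These operators commute, are normal, and satisfy $J_Z=I-aR_Z$. For any $z\in Z$, one query reveals $R_Zz$, $J_Zz$ and $KJ_Zz$ (Lemma 11).

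A *round* with parameters $(m,p,t)$ has four steps. Write $\Phi:=R_Z^tJ_Z^2$.

1. Draw $G$ with $m$ Gaussian columns in $Z$, and compute $\Phi G$.
2. Among the subspaces $W'_B:=\Pi_Z(W_B+RS)$, select one, $W$, that maximizes $\sigma_p(\Pi_W\Phi G)$.
3. Draw $G'$ with $m$ Gaussian columns in $W$, and compute $Y:=R_Z^tG'$. Compute $J_ZY$, $J_ZR_ZY$ and $J_ZR_Z^2Y$. Let $L$ be the span of their columns. Then $K$ is known on $L$.
4. Query $R$ on a basis of $L$, and replace $S$ by $S\oplus L$.

A round costs at most $m(2t+8)$ queries. At each level $\ell=0,\dots,\log_2k$, we run four rounds with
$$m_\ell=C_0\lceil k2^{-\ell/2}\rceil,\qquad p_\ell=\lceil k2^{-\ell}/4\rceil,\qquad t_\ell=C_1(\ell+1)^3,$$
where $C_0$ and $C_1$ are absolute integer constants. Since $\sum_\ell2^{-\ell/2}(\ell+1)^3<\infty$, the total cost is $O(k)$. With the final $S$, the estimator is
$$\widehat K:=K\Pi_S+(K\Pi_S)^*-\Pi_SK\Pi_S,\qquad \widehat{\mathrm F}:=\widehat B\,U(\widehat K). \tag{3}$$

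The following guarantee is proved in Appendix C. It includes the case $a=0$, which we use for non-unitary operators.

**Proposition 4.** *Let $a=0$, or let $a=\tau+\mathrm i$ with $\tau\in[-1,1]$. Let $K$ be Hermitian and $R=K(I+aK)^{-1}$. Let $\theta>0$ satisfy $\theta|a|\le1/10$, and let $k\ge k_0$ be a power of two. Run the second stage with a list of at most $e^{k^2}$ subspaces of dimension at most $k$. Suppose that*

*(a) some $W_\star$ in the list satisfies $\|R(I-\Pi_{W_\star})\|\le\theta$;*

*(b) for each level $\ell$, at most $k2^{-\ell}/4$ eigenvalues $x$ of $K$ satisfy $|ax|>\Lambda_\ell:=600\cdot4^\ell$.*

*Then $\|\widehat K-K\|\le7\theta$ with probability at least $0.99$.*

Each level halves the number of large eigenvalues left in $Z$. Later levels need longer iterations, but their blocks shrink geometrically, so the total cost has no logarithmic factor.

## 4 Error Analysis and Query Complexity

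### 4.1 Upper Bounds

**Theorem 5 (Square-Root Law).** *Suppose Assumption 1 holds, and $\mathrm P$ and all members of $\mathcal B$ are unitary. The estimator (3) is unitary, uses at most $C\sqrt h$ queries, and satisfies*
$$\|\widehat{\mathrm F}-\mathrm P\|\le80\,\varepsilon$$
*with probability at least $0.9$. Here $C$ is an absolute constant.*

For example, a family of unitaries that depends $\Lambda$-Lipschitz continuously on a parameter in the unit ball of $\mathbb R^p$ has an $\varepsilon$-net of size $(1+2\Lambda/\varepsilon)^p$. For $\varepsilon\le\Lambda$, it can therefore be learned from $O(\sqrt{p\log(1+2\Lambda/\varepsilon)})$ queries.

Access to the adjoint can replace unitarity.

**Theorem 6 (Arbitrary Operators).** *Under Assumption 1 alone, $O(\sqrt h)$ products with $\mathrm P$ and $\mathrm P^*$ suffice to construct $\widehat{\mathrm F}$ with $\|\widehat{\mathrm F}-\mathrm P\|\le35\varepsilon$ with probability at least $0.9$.*

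Both theorems are proved in Appendix D. If the output must belong to $\mathcal B$, the member nearest to $\widehat{\mathrm F}$ has error at most $\varepsilon+2\|\widehat{\mathrm F}-\mathrm P\|$.

### 4.2 Lower Bounds

The next theorem applies to all randomized algorithms. We say that an algorithm *succeeds* if, for every admissible $\mathrm P$ within $\varepsilon$ of $\mathcal B$, it achieves $\|\widehat{\mathrm F}-\mathrm P\|\le\kappa\varepsilon$ with probability at least $0.9$.

**Theorem 7 (Lower Bounds).** *For every $\kappa\ge1$ there is a $c>0$ such that the following holds for all $\varepsilon\le c$ and $h\ge1/c$. In each setting below, there is a set $\mathcal B$ with $\log|\mathcal B|\le h$ on which success requires the stated number of queries.*

*(i) If $\mathcal B$ and $\mathrm P$ are unitary, at least $c\sqrt h$.*

*(ii) If they are unitary and the queries are non-adaptive, at least $ch$.*

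*(iii) If they are only non-expansive, at least $ch$.*

*(iv) If they are unitary but each answer may contain an arbitrary error of norm $\varepsilon\|\psi\|$, at least $e^{ch}$.*

The proof is in Appendix E. Part (iv) explains our assumption on the solver. An error of size $\varepsilon$ is harmless if the solver remains linear and unitary. An unstructured error of the same size can make uniform learning exponentially expensive.

### 4.3 Upper Bound for Mean-Square Error

Suppose the inputs have a known second-moment operator $\Sigma$. The root-mean-square size of an operator $A$ is then $\|A\|_\Sigma:=\|A\Sigma^{1/2}\|_F$. For this loss, the queries can be fixed in advance.

**Theorem 8.** *Let $\mathrm P$ be unitary, and suppose Assumption 1 holds with $\|\cdot\|_\Sigma$ in place of $\|\cdot\|$. Then $7\lceil\sqrt{24h}\rceil$ non-adaptive queries suffice to construct a linear $\widehat{\mathrm F}$ with $\|\widehat{\mathrm F}-\mathrm P\|_\Sigma\le160\varepsilon$ with probability at least $0.9$.*

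This estimator is a least-squares fit followed by a low-rank correction; see Appendix F.

## 5 Time Generalization

If $V$ is time-independent or $T$-periodic, the evolution to time $qT$ is $\mathrm F^q$. The bound of Patel et al. [2025] contains the factor $\sum_{j<q}\|\mathrm F^j\psi\|_{\mathcal H^s}$. An operator-norm guarantee makes this factor unnecessary.

**Theorem 9.** *On the event of Theorem 5, $\|\widehat{\mathrm F}^q-\mathrm P^q\|\le80|q|\varepsilon$ for all $q\in\mathbb Z$. Hence every unit vector $\psi\in\mathcal X$ satisfies*
$$\|\widehat{\mathrm F}^q\psi-\mathrm F^q\psi\|_{L^2}\le\|\mathrm P^q\psi-\mathrm F^q\psi\|_{L^2}+80|q|\varepsilon .$$

The first term on the right is the solver's own error.

Now consider $N$ particles on $\mathbb T^d$ with potential
$$V(t,x)=V_0(t,x)+\sum_{j}v(t,x_j)+\sum_{j<l}w(t,x_j-x_l).$$
The term $V_0$ is known, real and permutation symmetric. It is otherwise arbitrary on the grid, so it may contain barriers or discretized Coulomb terms. The real functions $v$ and $w$ are unknown, and $w$ is even in space. They lie in a fixed ball of the Hölder space $C^r([0,T]\times\mathbb T^d)$, where $r>0$. The space $\mathcal X$ may be the full grid space or its bosonic or fermionic subspace.

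**Corollary 10.** *From $n$ queries to $\mathrm P_V$, one can construct a unitary $\widehat{\mathrm F}$ such that the following hold with probability at least $0.9$.*

*(i) For all $q\in\mathbb Z$,*
$$\|\widehat{\mathrm F}^q-\mathrm P_V^q\|\le C\,|q|\,N^2\,n^{-\frac{2r}{d+1}} .$$

*(ii) If $N=1$, then for all $s\ge0$ and $\psi\in\mathcal X$,*
$$\|\widehat{\mathrm F}\psi-\mathrm P_V\psi\|_{L^2}\le C_s\,n^{-\frac sd-\frac{2r}{d+1}}\,\|\psi\|_{\mathcal H^s}.$$

*The constants do not depend on $N$, $V_0$, the grid or the step size.*

The proofs are in Appendix G. Querying Fourier modes needs no prior information about $V$, but it has rate $n^{-s/(Nd)}$ for $N$ particles and gives no guarantee at $s=0$. Part (ii) shows that any Hölder bound on the potential improves the single-particle rate $n^{-s/d}$ by a power of $n$.

## 6 Discussion

Unitarity and adaptivity together reduce the worst-case cost of uniform operator learning from the entropy of the class to its square root. Unitarity makes the residual of a fitted model normal, so forward iteration can locate its large errors. Adaptivity makes that iteration possible.

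Our bounds count solver calls in exact arithmetic. The estimator searches over $\mathcal B$, which can take exponential time, and its constants are large. Efficient versions for particular classes remain open. The lower bounds are worst-case over classes, and we do not claim that the exponents in Corollary 10 are optimal for Hölder potentials.

## A Standard Estimates and Proof of Proposition 2

Let $\Gamma$ be a $p\times m$ standard complex Gaussian matrix. There is an absolute integer $C_0\ge1$ such that:

- **(G1)** $pm/2\le\|\Gamma\|_F^2\le2pm$, except with probability $2e^{-pm/6}$.
- **(G2)** If $m\ge C_0p$, then $\sqrt m/2\le\sigma_p(\Gamma)\le\sigma_1(\Gamma)\le2\sqrt m$, except with probability $2e^{-m/C_0}$.

The first is the Chernoff bound for a Gamma variable. The second follows from [Vershynin, 2018, Theorem 4.6.1], whose proof also applies over $\mathbb C$. Projecting onto leading singular vectors gives a consequence:

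- **(G3)** If $A$ is fixed and $G$ has $m\ge C_0p$ Gaussian columns in its domain, then $\sigma_p(AG)\ge\sigma_p(A)\sqrt m/2$, except with probability $2e^{-m/C_0}$.

We also use $\sigma_{j+l-1}(AA')\le\sigma_j(A)\sigma_l(A')$ [Horn and Johnson, 1991, Theorem 3.3.16].

*Proof of Proposition 2.* For $E\in\mathcal E$, the operator $\Pi_E(\mathrm P-B_\star)$ has rank at most $k$ and norm at most $\varepsilon$. Hence
$$\|\Pi_E(\mathrm P-B_\star)G\|_F\le\varepsilon\|\Gamma_E\|_F$$
for a $k\times n$ Gaussian matrix $\Gamma_E$. If $E$ is the subspace associated with the pair $(B_\star,B)$, then
$$\|\Pi_E(B_\star-B)G\|_F\ge\sigma_k(B_\star-B)\|\Gamma_B\|_F$$
for another such matrix $\Gamma_B$.

All these matrices satisfy (G1), except with probability $4e^{2h-nk/6}\le4e^{-2h}\le0.01$. On that event,
$$\sigma_k(B_\star-\widehat B)\sqrt{nk/2}\le\mathcal L(\widehat B)+\mathcal L(B_\star)\le2\mathcal L(B_\star)\le2\varepsilon\sqrt{2nk}.\qquad\square$$

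## B Proof of Proposition 3

Since $\widehat B^*\mathrm P$ is unitary, $R$ is normal. Each nonzero eigenvalue has the form $\rho=(1-u)/(2\mathrm i)$ with $|u|=1$. Because $\operatorname{Re}\frac1{1-u}=\frac12$, we have $1/\rho=\xi+\mathrm i$ with $\xi$ real. Thus $1-a\rho=\rho(\xi-\tau)$, which is almost surely nonzero. The corresponding eigenvalue of $K$ is the real number
$$x=\frac1{\xi-\tau}. \tag{4}$$
Also, $K$ vanishes on $\ker R$. So $K$ is Hermitian, $R=K(I+aK)^{-1}$, and $U(K)=\widehat B^*\mathrm P$.

For real $x$,
$$|1+ax|^2=(1+\tau x)^2+x^2\ge\frac1{1+\tau^2}\ge\frac12. \tag{5}$$
Moreover, $1-2\mathrm ix/(1+ax)=(1+\bar ax)/(1+ax)$ has modulus one, so $U(K')$ is unitary. Finally,
$$U(K')-U(K)=2\mathrm i\,(I+aK)^{-1}(K-K')(I+aK')^{-1},$$
and (5) gives the stated bound. $\square$

## C Proof of Proposition 4

Write $J:=(I+aK)^{-1}=I-aR$. By (5), which is trivial for $a=0$, we have $\|J_Z\|\le\sqrt2$ for every subspace $Z$.

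### C.1 Deflation

**Lemma 11.** *Suppose $R$ is known on $S=Z^\perp$. For $z\in Z$, the single product $Rz$ determines $J_Zz$, $KJ_Zz$ and $R_Zz$.*

*Proof.* Let $u=J_Zz$. Then $\Pi_Z(I+aK)u=z$, so $(I+aK)u=z+s$ for some $s\in S$. Hence $u=J(z+s)$, and $s$ solves the known linear system
$$\Pi_SJs=-\Pi_SJz.$$
The solution is unique. Indeed, if $s'\in S$ and $Js'\in Z$, then $(I+aK_Z)Js'=\Pi_Zs'=0$, so $s'=0$. We can therefore compute $s$, $u$, $Ku=R(z+s)$ and $R_Zz=\Pi_ZKu$. $\square$

**Lemma 12.** *Let $W'_\star=\Pi_Z(W_\star+RS)$. Under hypothesis (a), $\|R_Z(I-\Pi_{W'_\star})\|\le\theta$ on $Z$.*

*Proof.* Let $z\in Z$ be orthogonal to $W_\star'$. Then $z$ is orthogonal to $W_\star$, $S$ and $RS$, and hence to $JS$. Thus $u:=J^*z$ lies in $Z$. Since $(I+\bar aK)u=z$, we have $u=J_Z^*z$, and so $R_Z^*z=\Pi_ZKu=\Pi_ZR^*z$. By normality,
$$\|R_Zz\|=\|R_Z^*z\|\le\|R^*z\|=\|Rz\|\le\theta\|z\|.\qquad\square$$

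For $0<\vartheta\le4\theta$, let $\nu(Z,\vartheta)$ be the number of eigenvalues of $R_Z$ with modulus greater than $\vartheta$.

**Lemma 13.** *Let $Z'\subseteq Z$.*

*(i) We have $\nu(Z',\vartheta)\le\nu(Z,\vartheta)$.*

*(ii) Suppose $\|R_Zx\|>\vartheta\|x\|$ for all nonzero $x$ in a subspace $X\subseteq Z$. If $Z'$ is orthogonal to $J_ZX$, $K_ZJ_ZX$ and $K_Z^2J_ZX$, then*
$$\nu(Z',\vartheta)\le\nu(Z,\vartheta)-\dim X .$$

*Proof.* The number $\nu(Z,\vartheta)$ counts the eigenvalues of $K_Z$ at which the real quadratic
$$f(\lambda):=\lambda^2-\vartheta^2|1+a\lambda|^2$$
is positive. Its leading coefficient is positive and $f(0)<0$. These are therefore the eigenvalues outside a fixed interval, and (i) follows from Cauchy interlacing.

For (ii), let $E:=J_ZX+K_ZJ_ZX$. If $y=J_Zx$ with $0\ne x\in X$, then $K_Ey=K_Zy=R_Zx$ and $(I+aK_E)y=x$. Hence
$$\langle f(K_E)y,y\rangle=\|R_Zx\|^2-\vartheta^2\|x\|^2>0,$$
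which gives $\nu(E,\vartheta)\ge\dim X$. Both $E$ and $K_ZE$ are orthogonal to $Z'$, so $K_{E\oplus Z'}=K_E\oplus K_{Z'}$. Part (i) now gives $\nu(E,\vartheta)+\nu(Z',\vartheta)\le\nu(Z,\vartheta)$. $\square$

### C.2 Progress in One Round

Set
$$j_\ell:=k2^{-\ell},\qquad\theta_\ell:=\Big(4-\frac2{\ell+1}\Big)\theta,\qquad D:=85C_0k.$$
Then $2\theta\le\theta_\ell\le4\theta$ and
$$\frac{\theta_{\ell+1}}{\theta_\ell}\ge1+\frac1{2(\ell+1)(\ell+2)}. \tag{6}$$
At all times $\dim S\le12\sum_\ell m_\ell\le84C_0k$. Thus every subspace considered in step 2 has dimension at most $D$. Also, $C_0\sqrt k\le m_\ell\le D$ and $m_\ell\ge C_0p_\ell$.

**Lemma 14.** *Let $C_1$ be a sufficiently large absolute constant. Condition on the history before a round at level $\ell$, and suppose $\nu(Z,\theta_{\ell+1})>j_\ell/2$. Except with probability $8e^{-\sqrt k}$, the round decreases $\nu(Z,\theta_\ell)$ by at least $j_\ell/8$.*

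*Proof.* Drop the index $\ell$ from $j,m,p,t,\Lambda$, and put $b:=\lceil p/2\rceil\ge j/8$.

**A good subspace is in the list.** By hypothesis (b) and interlacing, at most $j/4$ eigenvalues $x$ of $K_Z$ have $|ax|>\Lambda$. There are therefore $p$ orthonormal eigenvectors whose eigenvalues satisfy
$$\Big|\frac x{1+ax}\Big|>\theta_{\ell+1}\qquad\text{and}\qquad|1+ax|\le2\Lambda.$$
Let $E$ be their span. Every $v\in E$ equals $R_Z^*v'$ for some $v'$ with $\|v'\|\le\|v\|/(2\theta)$. Taking adjoints in Lemma 12 gives $\|(I-\Pi_{W_\star'})v\|\le\|v\|/2$. Since $\Phi$ preserves $E$,
$$\sigma_p(\Pi_{W'_\star}\Phi)\ge\gamma:=\frac{\theta_{\ell+1}^t}{8\Lambda^2}.$$

**The selected subspace is almost as good.** Apply (G3) to $\Pi_{W'_\star}\Phi$. Except with probability $2e^{-\sqrt k}$, the maximum in step 2 is at least $\gamma\sqrt m/2$.

For each candidate $W'$, the operator $\Pi_{W'}\Phi$ has rank at most $D$. Let $\Gamma_{W'}$ contain the coordinates of $G$ in its row space. Pad $\Gamma_{W'}$ to a $D\times D$ Gaussian matrix and apply (G1). This gives $\|\Gamma_{W'}\|_F\le\sqrt2D$ for all candidates, except with probability $2e^{k^2-D^2/6}\le2e^{-\sqrt k}$. Since $2b-1\le p$,
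$$\sigma_p(\Pi_{W'}\Phi G)\le\sigma_b(\Pi_{W'}\Phi)\,\sigma_b(\Gamma_{W'})\le\sigma_b(\Pi_{W'}\Phi)\frac{\sqrt2D}{\sqrt b}.$$
Normality gives $\|\Phi w\|=\|\Phi^*w\|$ for all $w$, so $\Phi\Pi_W$ and $\Pi_W\Phi$ have the same singular values. The selected $W$ therefore satisfies
$$\sigma_b(\Phi\Pi_W)\ge\frac{\gamma\sqrt{mb}}{2\sqrt2D}.$$

**Iteration from $W$ finds $b$ large directions.** Condition also on $G$. By (G3) and a padded application of (G2), except with probability $4e^{-\sqrt k}$,
$$\sigma_b(\Phi G')\ge\frac{\gamma m\sqrt b}{4\sqrt2D},\qquad\|G'\|\le2\sqrt{C_0D}.$$
Hence the column span of $G'$ has a $b$-dimensional subspace $X_0$ on which
$$\|\Phi w\|\ge\frac{\gamma m\sqrt b}{8\sqrt{2C_0}\,D^{3/2}}\|w\|\ge c_0\,2^{-6\ell}\,\theta_{\ell+1}^t\|w\|.$$
Here $c_0>0$ is absolute and independent of $C_1$. We used $m\ge b\ge k2^{-\ell}/8$ and $\Lambda=600\cdot4^\ell$. By (6), we can choose $C_1$ so that
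$$c_02^{-6\ell}(\theta_{\ell+1}/\theta_\ell)^{t_\ell}>2\qquad\text{for every }\ell\ge0.$$

Fix a nonzero $w\in X_0$. Put $w'=J_Z^2w$ and $x=\Phi w=R_Z^tw'$. Since $\|w'\|\le2\|w\|$, we have $\|x\|>\theta_\ell^t\|w'\|$. As $R_Z$ is normal, the ratios $\|R_Z^{l+1}w'\|/\|R_Z^lw'\|$ are nondecreasing in $l$, by Cauchy–Schwarz. Therefore
$$\frac{\|R_Zx\|}{\|x\|}\ge\Big(\frac{\|x\|}{\|w'\|}\Big)^{1/t}>\theta_\ell .$$

**These directions are removed.** Let $X:=\Phi X_0$, which has dimension $b$. For $x=\Phi w$, the vector $y:=R_Z^tw$ lies in the column span of $Y$, and
$$J_Zx=J_Z(J_Z^2y),\qquad K_ZJ_Zx=J_Z(J_ZR_Zy),\qquad K_Z^2J_Zx=J_Z(R_Z^2y).$$
Since $J_Z=I-aR_Z$, all three vectors lie in $L$. Lemma 13(ii) completes the proof. $\square$

### C.3 Completing the Proof

There are $4(1+\log_2k)$ rounds. Choose $k_0$ so that $32(1+\log_2k)e^{-\sqrt k}\le0.01$ for all $k\ge k_0$. With probability at least $0.99$, the conclusion of Lemma 14 then holds in every round in which its hypothesis holds.

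We claim that $\nu(Z,\theta_\ell)\le j_\ell$ at the start of level $\ell$. For $\ell=0$, this follows from (a), which gives $\sigma_{k+1}(R)\le\theta$. For the induction step there are two cases.

- If $\nu(Z,\theta_{\ell+1})\le j_\ell/2$ before some round of the level, this remains true by Lemma 13(i).
- Otherwise, each of the four rounds reduces $\nu(Z,\theta_\ell)$ by at least $j_\ell/8$. Afterwards, $\nu(Z,\theta_{\ell+1})\le\nu(Z,\theta_\ell)\le j_\ell/2$.

After the last level the count is at most $1/2$, and hence zero. Every eigenvalue $x$ of $K_Z$ then satisfies
$$|x|\le4\theta|1+ax|\le4\theta+0.4|x|,$$
so $|x|\le7\theta$. Since $K-\widehat K=\Pi_ZK\Pi_Z$, the proposition follows. $\square$

## D Proofs of Theorems 5 and 6

*Proof of Theorem 5.* The two stages use $O(k)=O(\sqrt h)$ queries, and $\widehat{\mathrm F}$ is unitary by Proposition 3. Any two unitaries are within distance $2$, so we may assume $\varepsilon\le1/40$. Put $\theta=5\varepsilon/2$. Then $\theta|a|\le1/10$. Condition on the event (2), which gives hypothesis (a) of Proposition 4.

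We check hypothesis (b). An eigenvalue $\rho$ of $R$ with $|\rho|\le\theta$ yields an eigenvalue $x$ of $K$ with $|ax|=|a\rho|/|1-a\rho|\le1/9$. There are at most $k$ other eigenvalues. By (4), each satisfies $|ax|>\Lambda_\ell$ with probability at most $\sqrt2/\Lambda_\ell$ over $\tau$. By Markov's inequality, (b) fails with probability at most
$$\sum_{\ell\ge0}\frac{4\sqrt2\cdot2^\ell}{600\cdot4^\ell}\le0.02.$$
Outside an event of total probability $0.04$, Propositions 3 and 4 give
$$\|\widehat{\mathrm F}-\mathrm P\|\le4\cdot7\theta=70\varepsilon.\qquad\square$$

*Proof of Theorem 6.* Run the first stage and put $A=\mathrm P-\widehat B$. On $\mathcal X\oplus\mathcal X$, take $a=0$ and
$$R=K=\begin{pmatrix}0&A\\A^*&0\end{pmatrix}.$$
A product with $K$ costs two queries. For each $B$, list the direct sum of the leading $k$-dimensional left and right singular subspaces of $B-\widehat B$. Proposition 2 gives (a) with $\theta=5\varepsilon$, and (b) is vacuous. Apply Proposition 4 with $2k$ in place of $k$, and add the upper right block of $\widehat K$ to $\widehat B$. $\square$

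## E Proof of Theorem 7

Put $\lambda=20\kappa\varepsilon$, and take $c$ small enough that $\lambda\le1$. Choose $\omega$ with $|\omega|=1$ and $|\omega-1|=\lambda$. The integer $m$ below is the largest one for which $\log|\mathcal B|\le h$ is guaranteed by the stated size bound. It is large when $c$ is small.

**Reduction.** We draw $\mathrm P$ at random, so we may fix the algorithm's random seed. In parts (i)–(iii), $\mathrm P$ is a function of a Haar unitary $O$. Each query can be answered by one product with $O^*$ and at most one product with $O$. We reveal these products to the algorithm.

The revealed products specify $O^*$ on a subspace $\mathcal Y$. Conditionally on them, $O^*$ is uniform among the unitaries with those values. This follows by induction: each new product conditions a Haar unitary between the remaining orthogonal complements on its value, or that of its inverse, at one vector fixed by the past.

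Let $Q$ be the identity on $\mathcal Y$ and an independent Haar unitary on $\mathcal Y^\perp$. Let $\mathrm P'$ be the operator built from $QO$. Then $\mathrm P'$ has the same law as $\mathrm P$ and gives the same answers. Suppose that
$$\Pr\big(\|\mathrm P-\mathrm P'\|>2\kappa\varepsilon\big)\ge\tfrac14. \tag{7}$$
On this event the common output fails for at least one of the two operators. The failure probability is then at least $1/8>0.1$.

**Part (i).** On $\mathbb C^{2m}$, let $\mathrm P=I+(\omega-1)\Pi$, where $\Pi=O\Pi_0O^*$ and $\Pi_0$ is a fixed projection of rank $m$. By a volume bound, such projections have a $1/(20\kappa)$-net of size at most $(1+40\kappa)^{4m^2}$. This gives $\mathcal B$, with $m$ of order $\sqrt h$.

Suppose $n\le m/2$. The span $\mathcal Y$ of the queries and answers is invariant under $\Pi$. On $\mathcal Y^\perp$, both the rank and the nullity of $\Pi$ lie between $m/2$ and $m$. Choose a unit vector $y\in\mathcal Y^\perp$ with $\Pi y=y$. Then
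$$\mathbb E_Q\langle Q\Pi Q^*y,y\rangle\le\tfrac23.$$
By Markov's inequality, this inner product is below $8/9$ with probability at least $1/4$. In that case $\|\mathrm P-\mathrm P'\|\ge\lambda/9>2\kappa\varepsilon$, which proves (7).

**A common estimate for parts (ii) and (iii).** Let $v=Oe_1$ and $v'=Qv$. Suppose that $\dim\mathcal Y^\perp\ge64$ and
$$\Pr\big(\|\Pi_{\mathcal Y}v\|^2\le\tfrac14\big)\ge\tfrac34. \tag{8}$$
For $v_\perp=(I-\Pi_{\mathcal Y})v$, we have $\mathbb E|\langle v_\perp,Qv_\perp\rangle|^2\le1/64$. Hence $|\langle v,v'\rangle|\le1/2$ with probability at least $1/2$. On this event,
$$\|v-v'\|\ge1,\qquad\|vv^*-v'v'^*\|\ge\sqrt3/2. \tag{9}$$

**Part (ii).** Choose $\omega'$ with $|\omega'|=1$ and $|\omega'-1|=\varepsilon/2$. On $\mathbb C^{2m+1}$, let
$$\mathrm P=O\operatorname{diag}(\omega,\ \omega'I_m,\ I_m)\,O^* .$$
This operator is within $\varepsilon/2$ of $I+(\omega-1)vv^*$. Letting $v$ range over a $1/(40\kappa)$-net of the sphere gives $\mathcal B$, of size at most $(1+80\kappa)^{4m+2}$. Thus $m$ is of order $h$.

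We may assume that the queries are linearly independent. Since they are non-adaptive, $O^*$ maps their span to a uniformly random $n$-dimensional subspace. Represent it as the column span of a Gaussian matrix with first row $g$, followed by $m\times n$ blocks $\Gamma_1$ and $\Gamma_2$. The vectors of $O^*\mathcal Y$ are
$$\big(g(\alpha+(\omega-1)\beta),\ \ \Gamma_1(\alpha+(\omega'-1)\beta),\ \ \Gamma_2\alpha\big),\qquad\alpha,\beta\in\mathbb C^n.$$

Suppose $n\le m/C_0$. With probability at least $3/4$, both blocks have least singular value at least $\sqrt m/2$, and $\|g\|^2\le8n$. A unit vector of the displayed form then has
$$\|\alpha\|\le2/\sqrt m,\qquad(\varepsilon/2)\|\beta\|\le4/\sqrt m.$$
Its first coordinate therefore has modulus at most $162\kappa\sqrt{8n/m}$. This proves (8) when $n$ is at most a small multiple of $m/\kappa^2$. By (9), $\|\mathrm P-\mathrm P'\|\ge\lambda\sqrt3/2-\varepsilon>2\kappa\varepsilon$ with probability at least $1/2$.

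**Part (iii).** On $\mathbb C^m$, let $\mathrm P=\lambda e_1v^*$. A $1/(20\kappa)$-net of the sphere gives $\mathcal B$, of size at most $(1+40\kappa)^{2m}$. Only products with $O^*$ are needed, so $\mathcal Y$ is the span of the queries.

We may take the queries to be orthonormal. Their images under $O^*$ form a uniformly random orthonormal frame, even when they are chosen adaptively. Thus $\mathbb E\|\Pi_{\mathcal Y}v\|^2=n/m$, and (8) holds for $n\le m/16$. By (9), $\|\mathrm P-\mathrm P'\|\ge\lambda$ with probability at least $1/2$.

**Part (iv).** On $\mathbb C^m$, let $\mathrm P=I+(\omega-1)vv^*$, and use the same net of vectors as in part (iii). Let the solver answer $\psi$ whenever $|\langle\psi,v\rangle|\le\|\psi\|/(20\kappa)$, and $\mathrm P\psi$ otherwise. Its error is at most $\varepsilon\|\psi\|$.

Consider the fixed run in which every query is returned unchanged. For independent uniform $v$ and $v'$, both solvers produce this run, except with probability at most
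$$2n\Big(1-\frac1{400\kappa^2}\Big)^{m-1}.$$
Also, (9) holds except with probability $4/m$. Unless $n$ is exponential in $m$, with probability at least $1/4$ the two runs give the same output and the two operators are more than $2\kappa\varepsilon$ apart. The failure probability is again at least $1/8$. $\square$

## F Proof of Theorem 8

We use the following case of [Tropp et al., 2017, Theorem 4.3]. Let $G'$ and $\Psi$ be independent complex Gaussian matrices, with $2k$ columns and $4k$ rows respectively. Let the columns of $Q$ be an orthonormal basis of the range of $AG'$. Then
$$\mathbb E\|A-Q(\Psi Q)^\dagger\Psi A\|_F^2\le4\sum_{j>k}\sigma_j(A)^2. \tag{10}$$

Let $k=\lceil\sqrt{24h}\rceil$. If $\dim\mathcal X\le7k$, query a basis. Otherwise, draw $G,G',G''$ with $k$, $2k$ and $4k$ Gaussian columns. Query the columns of $\Sigma^{1/2}G$, $\Sigma^{1/2}G'$ and $G''$. Let $\widehat B$ minimize $\|(\mathrm P-B)\Sigma^{1/2}G\|_F$ over $\mathcal B$.

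**The residual is close to rank $k$.** Fix $B$, and let $\sigma_j$ be the singular values of $A_B=(B_\star-B)\Sigma^{1/2}$. If $\sigma_k>0$, put $w_j=\min\{1,\sigma_j^2/\sigma_k^2\}$ and $\mu=k\sum_jw_j\ge k^2$. Then
$$\|A_BG\|_F^2\ge\sigma_k^2\sum_jw_j\chi_j,$$
where the $\chi_j$ are independent Gamma variables of shape $k$. Since $1+w\ge2^w$ on $[0,1]$,
$$\Pr\Big(\sum_jw_j\chi_j\le\frac\mu2\Big)\le e^{\mu/2}\prod_j(1+w_j)^{-k}\le e^{\mu/2}2^{-\mu}\le e^{-k^2/6}.$$
With probability at least $0.99$, every $B$ therefore satisfies
$$\sum_{j>k}\sigma_j(A_B)^2\le\frac2k\|A_BG\|_F^2.$$
This inequality is trivial when $\sigma_k=0$.

By the choice of $\widehat B$ and Markov's inequality, with probability at least $0.96$,
$$\|A_{\widehat B}G\|_F\le2\|(\mathrm P-B_\star)\Sigma^{1/2}G\|_F\le10\sqrt k\,\varepsilon.$$
On these events, $A:=(\mathrm P-\widehat B)\Sigma^{1/2}$ is within $16\varepsilon$ of rank $k$ in Frobenius norm.

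**Unitarity supplies the left sketch.** The known matrix $\Psi:=(\mathrm PG'')^*$ is Gaussian and independent of $G$ and $G'$. Moreover, $\Psi\mathrm P=G''^*$. Since $AG'$ is also known, we can form
$$\widehat{\mathrm F}:=\widehat B+Q(\Psi Q)^\dagger(G''^*-\Psi\widehat B).$$
Then $(\mathrm P-\widehat{\mathrm F})\Sigma^{1/2}=A-Q(\Psi Q)^\dagger\Psi A$. By (10) and Markov's inequality, its Frobenius norm is at most $160\varepsilon$, except with probability $0.04$. The total failure probability is at most $0.09$. $\square$

## G Proofs of Theorem 9 and Corollary 10

For unitaries $U,U'$ and $q\ge1$,
$$U^q-U'^q=\sum_{j=0}^{q-1}U^{q-1-j}(U-U')U'^j.$$
Thus $\|U^q-U'^q\|\le q\|U-U'\|$. Taking adjoints covers negative $q$, and Theorem 9 follows.

For the corollary, bounded values of $n$ are absorbed into the constants. By Kolmogorov and Tikhomirov [1959], a bounded subset of $C^r([0,T]\times\mathbb T^d)$ contains a $\delta$-net in the supremum norm whose cardinality has logarithm $O(\delta^{-(d+1)/r})$.

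Let $\mathcal B$ consist of the solvers whose functions $v$ and $w$ lie in such nets. The unknown part of $V$ has at most $N^2$ terms, so (1) gives Assumption 1 with $\varepsilon=TN^2\delta$. All these solvers preserve the bosonic and fermionic subspaces. Theorem 5 uses $O(\delta^{-(d+1)/(2r)})$ queries. This is at most $n/2$ when $\delta$ is a sufficiently large multiple of $n^{-2r/(d+1)}$. Theorem 9 gives part (i).

For part (ii), spend the remaining queries on the Fourier modes in $\mathcal X$ of frequency at most $c\,n^{1/d}$. Let $\Pi$ be the projection onto their span. Replace $\widehat{\mathrm F}$ by a nearest unitary, in operator norm, that agrees with $\mathrm P_V$ on this span. Since $\mathrm P_V$ is one such unitary, the error at most doubles, and part (i) still holds. Finally,
$$\|(\widehat{\mathrm F}-\mathrm P_V)\psi\|_{L^2}\le\|\widehat{\mathrm F}-\mathrm P_V\|\,\|(I-\Pi)\psi\|_{L^2}\le C_s\,n^{-\frac{2r}{d+1}-\frac sd}\|\psi\|_{\mathcal H^s}.\qquad\square$$
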